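\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf On Almost-Global Tracking for Fully Actuated Mechanical
Systems\\ on Compact Manifolds: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Nayak and Banavar on
almost-global asymptotic tracking (AGAT) of a smooth reference with bounded
velocity by a fully actuated simple mechanical system (SMS) on a compact
connected manifold. One differential inequality replaces the spectral analysis
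and the stable manifold theorem behind the earlier argument. The printed
statement is false if read literally. We prove it with the signs in its control
law corrected and with three conditions made explicit: the damping is strict
and obeys a sector bound at the unstable equilibria, the error vanishes only on
the diagonal, and the equation for the control is uniquely solvable. Examples
show that the first two conditions cannot be deleted. The third follows from
the second whenever the equation has a locally bounded solution for every
reference. With a time-dependent error map, the same proof gives AGAT on every
compact connected manifold without boundary.
\end{abstract}

\section{Introduction}
Feedback stabilization and tracking for an SMS have a well-developed geometric
theory \cite{BL}. On a general Riemannian manifold, the proportional-derivative
law with feedforward of Bullo and Murray \cite{BM} tracks a reference from
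nearby initial states. On a compact manifold, topology prevents continuous
feedback from making an equilibrium globally asymptotically stable. The natural
goals are therefore almost-global asymptotic stabilization (AGAS) and AGAT, in
which convergence is required from an open dense set of states.

The basic result on AGAS is due to Koditschek \cite{K}. If the potential of a
damped SMS is a Morse function with a single local minimum, then almost every
motion comes to rest at that minimum. Decay of energy shows easily that every
motion approaches an equilibrium. The difficulty is to show that few motions
approach the wrong one. For this one locates the spectrum of the linearization
and applies the stable manifold theorem, or the center-stable manifold theorem
if the equilibrium is not hyperbolic; see \cite[Remarks 2 and 4]{WKK}.

Tracking reduces to this result once there is an error variable that can be
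made to move as a damped SMS. Maithripala, Berg and Dayawansa \cite{MBD} carried
out the reduction on Lie groups. Nayak and Banavar \cite[Theorem 1]{NB}
formulated it on a compact manifold, by means of a configuration error map
$E:M\times M\to M$. Welde and Kumar \cite{WK} pointed out that the equation for
the control in \cite{NB} need not have a solution, and obtained AGAT on
homogeneous spaces by lifting the reference to the symmetry group. Both
\cite{NB} and \cite{WK} take the almost-global convergence from \cite{K}.

Our contribution is a short proof of the theorem of \cite{NB} that includes
this convergence. Near a critical point other than the minimum, we exhibit a
quadratic form $Q$ in the \emph{difference of two motions} with
$\dot Q\le\varepsilon Q$. Two motions that stay near the critical point cannot
then start with $Q<0$. So their initial states meet each line in a certain
direction at most once, and form a null set by Fubini's theorem. We do not
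compute the spectrum of the linearized flow, construct an invariant manifold,
or embed $M$ in a Euclidean space. Degenerate damping, such as $-|v|^2v$, needs
no separate treatment. The ingredients are classical. Adding a small cross term
to the energy is Chetaev's device (see \cite{BKMR}), and quadratic forms on
differences of orbits are the cone conditions of hyperbolic dynamics (see
\cite[Section 4.3]{Z}). The simplification comes from an explicit choice of $Q$
for which the cone condition alone finishes the proof.

The literal statement in \cite{NB} cannot be proved: it allows, for instance,
zero damping, and error maps that vanish away from the reference.
Theorem~\ref{thm:main} therefore states the conditions on the damping and on
$E$ listed in the abstract, and uses the signs that the derivation in \cite{NB}
produces. It keeps the same control law, an arbitrary navigation function, an
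arbitrary positive gain and an arbitrary smooth reference of bounded velocity.
Its set of good initial states is open, dense and of full measure.

Section II fixes notation, Section III proves AGAS of the error dynamics, and
Section IV deduces the tracking theorem. Lemma~\ref{lem:agas} and
Theorem~\ref{thm:main} are the whole proof. Section V removes the need for the
map $E$, and Section VI gives the counterexamples.

\section{Preliminaries}
\subsection{SMS on a Riemannian manifold}
Throughout, $M$ is a compact connected smooth Riemannian manifold without
boundary, of dimension $n\ge1$, with Levi-Civita connection $\nabla$. The metric
identifies forces with vectors, so that a fully actuated SMS is
\begin{equation}\label{sms}
 \nabla_{\dot\gamma}\dot\gamma=u,\qquad u\in T_\gamma M .
\end{equation}
A \emph{reference} is a smooth curve $r:\mathbb R\to M$ with bounded velocity.
A motion $\gamma$ \emph{tracks} $r$ if
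\[
 \dist\big((\gamma(t),\dot\gamma(t)),(r(t),\dot r(t))\big)\to0
 \qquad(t\to\infty).
\]
The distance is that of any Riemannian metric on $TM$. The choice does not
matter, since $(r,\dot r)$ stays in a compact set. A set is \emph{null} if it
has Lebesgue measure zero in every chart.

\subsection{The chain rule}
Let $f$ be a $C^2$ map between Riemannian manifolds. Its covariant Hessian
$\nabla\dd f$ is the symmetric bilinear map such that, for every $C^2$ curve $c$
and its image $e=f\circ c$,
\begin{equation}\label{chain}
 \nabla_{\dot e}\dot e=\dd f(\nabla_{\dot c}\dot c)+\nabla\dd f(\dot c,\dot c).
\end{equation}
For a map $E$ on $M\times M$, we write $\dd_1E$ and $\dd_2E$ for the partial
differentials and use the product metric.

\section{AGAS of the error dynamics}
\begin{definition}[\cite{K}]\label{def:nav}
A \emph{navigation function} is a $C^2$ function $\psi:M\to\mathbb R$ whose
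critical points are nondegenerate and which has exactly one local minimum,
denoted $q_0$.
\end{definition}

\begin{definition}\label{def:damp}
A \emph{damping force} is a $C^1$ map $F:TM\to TM$, taking each tangent space
to itself, such that
\begin{enumerate}
\item[(F1)] $\ip{F(v)}{v}<0$ for all $v\ne0$;
\item[(F2)] at each critical point $p\ne q_0$ of $\psi$, the linear map
$D=-\frac{\partial F}{\partial v}(p,0)$ satisfies $|Dw|^2\le C\ip{Dw}{w}$ for
some $C>0$ and all $w\in T_pM$.
\end{enumerate}
\end{definition}

By (F1) and continuity, $F$ vanishes on the zero section and
$\ip{Dw}{w}\ge0$. The sector bound (F2) is therefore automatic if $D$ is
symmetric, and also if $\ip{Dw}{w}>0$ for $w\neq0$. This includes the strict
Rayleigh damping used in \cite{WK,WKK}. Given a gain $K_p>0$, the \emph{error
dynamics} are
\begin{equation}\label{err}
 \nabla_{\dot e}\dot e=-K_p\grad\psi(e)+F(\dot e).
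\end{equation}

\begin{lemma}\label{lem:agas}
Let $\psi$ be a navigation function and $F$ a damping force. All solutions of
\eqref{err} exist for $t\ge0$. The equilibrium $(q_0,0)$ is stable, and its
basin $\mathcal B\subset TM$ is open with null complement. In particular,
$\mathcal B$ is dense.
\end{lemma}

\begin{proof}
\emph{Step 1: every solution converges.}
The energy $W=K_p\psi(e)+\frac12|\dot e|^2$ has compact sublevel sets, and
$\dot W=\ip{F(\dot e)}{\dot e}\le0$. So solutions exist for $t\ge0$, and the
unique minimizer $(q_0,0)$ of $W$ is stable. The limit set of a solution is
nonempty, connected and invariant, and $W$ is constant on it. On that set (F1)
gives $\dot e=0$, and then \eqref{err} gives $\grad\psi(e)=0$. There are
finitely many critical points, so the solution converges to $(p,0)$ for one of
them.

Let $c$ be the least value of $K_p\psi$ at a critical point other than $q_0$.
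A solution converges to $(q_0,0)$ exactly when it enters the open set
$\{W<c\}$. Hence $\mathcal B$ is open. It remains to fix a critical point
$p\ne q_0$ and show that the states converging to $(p,0)$ form a null set.

\emph{Step 2: an inequality for two solutions.}
In normal coordinates $x$ at $p$, equation \eqref{err} reads
\[
 \dot x=w,\qquad \dot w=-Hx-Dw+N(x,w),\qquad H=K_p\Hess\psi(p),
\]
where $N$ is $C^1$ and $\dd N(0)=0$. The symmetric matrix $H$ is invertible, and
it has a negative eigenvalue because $p$ is not a local minimum. Let $P$ be the
orthogonal projection onto the sum of its negative eigenspaces. Then
$H_+=H-2HP$ is positive definite. Fix $\mu\in(0,1]$ with $H_+\ge\mu I$.

Let $0<\varepsilon\le1$, and let $U\subset\mathbb R^{2n}$ be a closed ball about
$0$ on which $N$ is $\varepsilon^2$-Lipschitz. The difference $z=(\xi,\eta)$ of
two solutions in $U$ satisfies
\[
 \dot\xi=\eta,\qquad \dot\eta=-H\xi-D\eta+R,\qquad |R|\le\varepsilon^2|z| .
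\]
Put
\[
 Q=\tfrac12|\eta|^2+\tfrac12\ip{H\xi}{\xi}-\varepsilon\ip{P\xi}{\eta}.
\]
Differentiating gives
\begin{align*}
 \dot Q-\varepsilon Q={}&-\tfrac{\varepsilon}{2}\big(|\eta|^2+\ip{H_+\xi}{\xi}\big)
   -\varepsilon|P\eta|^2
   +\big[\varepsilon\ip{P\xi}{D\eta}-\ip{D\eta}{\eta}\big]\\
  &+\varepsilon^2\ip{P\xi}{\eta}+\ip{\eta-\varepsilon P\xi}{R}.
\end{align*}
By (F2), the square bracket is at most
$\varepsilon|\xi||D\eta|-|D\eta|^2/C\le C\varepsilon^2|\xi|^2/4$. The last two
terms add up to at most $3\varepsilon^2|z|^2$. Thus, once $\varepsilon$ is fixed
small enough,
\begin{equation}\label{cone}
 \dot Q-\varepsilon Q\le
 \Big(-\frac{\mu\varepsilon}{2}+\Big(\frac C4+3\Big)\varepsilon^2\Big)|z|^2\le0 .
\end{equation}

\emph{Step 3: Fubini.}
Let $Z$ be the closed set of states whose solutions stay in $U$ for all
$t\ge0$. For two such solutions $Q$ is bounded, while \eqref{cone} gives
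$Q(t)\le\exp(\varepsilon t)\,Q(0)$. Hence $Q(0)\ge0$. But if $a$ is an
eigenvector of $H$ with negative eigenvalue, then $Q<0$ at every nonzero
multiple of $(a,0)$. So $Z$ meets each line parallel to $(a,0)$ at most once,
and $Z$ is null by Fubini's theorem.

A solution converging to $(p,0)$ lies in $Z$ at some integer time $k\ge0$. The
time-$k$ map of \eqref{err} is a $C^1$ diffeomorphism onto an open set, so the
preimage of $Z$ under it is null. The union over $k$ of these preimages is null
too.
\end{proof}

\section{AGAT for an SMS}
A \emph{configuration error map} is a $C^2$ map $E:M\times M\to M$. For a motion
$\gamma$ and a reference $r$, put $e=E(\gamma,r)$, so that
$\dot e=\dd_1E\,\dot\gamma+\dd_2E\,\dot r$. The control law of \cite{NB} takes
$u\in T_\gamma M$ to be the solution of
\begin{equation}\label{law}
 \dd_1E(u)=-K_p\grad\psi(e)+F(\dot e)-\dd_2E(\nabla_{\dot r}\dot r)
 -\nabla\dd E\big((\dot\gamma,\dot r),(\dot\gamma,\dot r)\big).
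\end{equation}

\begin{theorem}[AGAT]\label{thm:main}
Let $\psi$ be a navigation function on the compact connected manifold $M$, let
$F$ be a damping force, and let $K_p>0$. Let $E$ be a configuration error map
such that
\begin{enumerate}
\item[(E1)] $E(q,y)=q_0$ if and only if $q=y$;
\item[(E2)] $\dd_1E$ is everywhere invertible, that is, \eqref{law} always has
exactly one solution $u$.
\end{enumerate}
Then, for every reference $r$, the closed loop \eqref{sms}, \eqref{law} has a
unique solution on $[0,\infty)$ from each initial state. There is an open dense
set $S\subset TM$, with null complement, such that $\gamma$ tracks $r$ whenever
$(\gamma(0),\dot\gamma(0))\in S$.
\end{theorem}

\begin{proof}
By (E2), $\Theta(q,y)=(E(q,y),y)$ is a local diffeomorphism of the compact
connected manifold $M\times M$, hence a covering map. By (E1) it has one sheet,
so it is a $C^2$ diffeomorphism. Thus $\gamma$ and $e$ determine each other. By
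\eqref{chain}, $\gamma$ solves the closed loop exactly when $e$ solves
\eqref{err}. Existence and uniqueness follow from those for \eqref{err}.

The map $(\gamma(0),\dot\gamma(0))\mapsto(e(0),\dot e(0))$ is a $C^1$
diffeomorphism of $TM$. Let $S$ be the preimage of $\mathcal B$ under it. By
Lemma~\ref{lem:agas}, $S$ is open and dense with null complement. Write states
as tangent vectors, and let $0_{q_0}$ be the zero vector at $q_0$. Since
$E(r,r)=q_0$, the tangent map of $\Theta^{-1}$ sends
\[
 (\dot e,\dot r)\mapsto(\dot\gamma,\dot r),\qquad
 (0_{q_0},\dot r)\mapsto(\dot r,\dot r).
\]
For an initial state in $S$ we have $\dot e\to0_{q_0}$, while $\dot r$ stays in
a compact set. The tangent map is uniformly continuous on compact sets, so
$\dist(\dot\gamma,\dot r)\to0$.
\end{proof}

\textit{Remark 1:} For an isometrically embedded manifold, $\nabla$ is the
tangential part of the Euclidean derivative. Equation \eqref{law} is then
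equation (20) of \cite{NB} with the error dynamics (9) of that paper
substituted, second derivatives being read covariantly. In the statement of the
theorem there, equation (13), two feedforward terms are printed with the
opposite sign. Section VI-A shows that the signs matter. The symmetry of
$\psi\circ E$, which \cite{NB} also assumes, is not needed.

\textit{Remark 2:} On a compact connected Lie group with $q_0$ the identity, the
map $E(g,h)=hg^{-1}$ satisfies (E1) and (E2). So Theorem~\ref{thm:main} covers
the Lie group setting of \cite{NB}.

\textit{Remark 3:} One might hope to weaken (E2) by letting $\dd_1E$ be singular
and choosing one of many solutions of \eqref{law}. The next proposition, which
the proof above does not use, shows that no locally bounded feedback is gained
in this way.

\begin{proposition}\label{prop:rank}
Assume (E1). Fix a reference $r$ and a time $t$. Suppose that \eqref{law} has a
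solution $u(q,v)$ at every state $(q,v)\in TM$, with $u$ locally bounded. Then
$\dd_1E(q,r(t))$ is invertible for all $q$. In particular, (E2) holds if such a
solution exists for every constant reference.
\end{proposition}

\begin{proof}
With $f=E(\cdot,r(t))$, equation \eqref{law} has the form
\[
 \dd f\,u(q,v)=a_q(v)+F(\dd f\,v+b_q)-\nabla\dd f(v,v),
\]
where $a_q$ is affine and $b_q$ is bounded. For unit vectors $v,w\in T_qM$,
apply the second difference $\Delta g=g(v+w)-g(v)-g(w)+g(0)$ to both sides. It
annihilates $a_q$. Since $F$ is Lipschitz on compact sets, we obtain
\[
 2\nabla\dd f(v,w)=-\dd f\,\Delta u+O(|\dd f\,w|),
\]
with $\Delta u$ and the implied constant bounded uniformly in $q,v,w$. Let
$w_1,\dots,w_n$ be orthonormal eigenvectors of $A=\dd f^*\dd f$, with
eigenvalues $\lambda_i\ge0$. Then
\[
 \ip{(\nabla_vA)w_i}{w_i}=2\ip{\nabla\dd f(v,w_i)}{\dd f\,w_i}
 =-\lambda_i\ip{\Delta u}{w_i}+O(\lambda_i)=O(\lambda_i).
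\]
Let $\sigma_k$ be the sum of the principal $k\times k$ minors of $A$, that is,
the $k$th elementary symmetric function of the $\lambda_i$. It is a $C^1$
function on $M$, and
\[
 \dd\sigma_k(v)=\sum_i\frac{\partial\sigma_k}{\partial\lambda_i}
 \ip{(\nabla_vA)w_i}{w_i}=O(\sigma_k).
\]
By Gronwall's inequality, each $\sigma_k$ vanishes everywhere or nowhere. So
$f$ has constant rank, and $f^{-1}(q_0)$ is a submanifold whose codimension is
that rank. By (E1) it is a single point, so the rank is $n$.
\end{proof}

\section{AGAT for an SMS on an arbitrary compact manifold}
Under (E1) and (E2), the maps $\dd_1E(q,q):T_qM\to T_{q_0}M$ trivialize $TM$.
Theorem~\ref{thm:main} therefore does not apply on $S^2$. The error maps used
for the sphere and the Lissajous curve in \cite{NB} are not differentiable on
the diagonal, so they lie outside the theorem stated there as well.

The obstruction disappears if the error map may depend on time. We follow the
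idea in \cite{WK} of lifting the reference, but lift it to the diffeomorphism
group, by the standard isotopy extension construction \cite[Chapter 8]{H}.

\begin{theorem}\label{thm:all}
Let $M$, $\psi$, $F$ and $K_p$ be as in Theorem~\ref{thm:main}, and let $r$ be
a reference. There is a smooth map $E:M\times\mathbb R\to M$, with each
$E_t=E(\cdot,t)$ a diffeomorphism, such that the conclusions of
Theorem~\ref{thm:main} hold for the feedback
\begin{equation}\label{law2}
 \dd E_t(u)=-K_p\grad\psi(e)+F(\dot e)
 -\nabla\dd E\big((\dot\gamma,1),(\dot\gamma,1)\big),\qquad e=E_t(\gamma).
\end{equation}
\end{theorem}

\begin{proof}
Choose $\ell>0$ with $3\ell$ below the injectivity radius. Let $\tau_t$ be
parallel transport along $r$ from time $0$ to time $t$. For $x\in T_{r(0)}M$
with $|x|<3\ell$, put $j_t(x)=\exp_{r(t)}(\tau_tx)$. Take a smooth function
$\chi$ equal to $1$ for $|x|\le\ell$ and to $0$ for $|x|\ge2\ell$. Define a
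smooth time-dependent vector field by
\[
 X_t(j_t(x))=\chi(x)\,\partial_tj_t(x),
\]
extended by zero. Its flow $\Phi_t$, with $\Phi_0$ the identity, satisfies
$\Phi_t(j_0(x))=j_t(x)$ for $|x|\le\ell$. Since $M$ is connected, there is a
diffeomorphism $h$ with $h(q_0)=r(0)$. Set $E_t=(\Phi_t\circ h)^{-1}$.

By \eqref{chain}, $\gamma$ solves \eqref{sms}, \eqref{law2} exactly when $e$
solves \eqref{err}. Existence, uniqueness and the set $S$ are obtained as in
Theorem~\ref{thm:main}. For an initial state in $S$ and large $t$, we have
$h(e(t))=j_0(x(t))$ with $x,\dot x\to0$. Hence $\gamma=\exp_rY$, where
$Y=\tau_tx\to0$ and $\nabla_{\dot r}Y=\tau_t\dot x\to0$. Splitting the
differential of $\exp:TM\to M$ into horizontal and vertical parts gives
\[
 \dot\gamma=\Lambda(Y,\dot r,\nabla_{\dot r}Y),
\]
where $\Lambda:TM\oplus TM\oplus TM\to TM$ is continuous and
$\Lambda(0,w,0)=w$. Uniform continuity on compact sets gives
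$\dist(\dot\gamma,\dot r)\to0$.
\end{proof}

\textit{Remark 4:} Every compact connected manifold without boundary carries a
smooth Morse function with exactly one local minimum \cite{Mo}, and $F(v)=-v$ is
a damping force. So AGAT of any given reference is possible on every such
manifold.

\section{Examples}
In each example below, $K_p=1$, $\psi\circ E$ is symmetric and $E(q,q)=q_0$.
Thus $E$ is compatible with $\psi$ in the sense of \cite{NB}. The force
satisfies $\ip{F(v)}{v}\le0$, which is all that is asked of it there.

\subsection{Failure of AGAT on the circle}
Take $M=\mathbb R/2\pi\mathbb Z$ and $\psi=-\cos$.

\subsubsection{Without (F1)}
Let $E(q,y)=q-y$ and $F=0$. The energy $W$ is conserved, so only the motion
$\gamma=r$ tracks $r$.

\subsubsection{Without (E1)}
Let $E(q,y)=2(q-y)$, $F(v)=-v$ and $r=0$. The closed loop is
$\ddot\gamma=-\frac12\sin2\gamma-\dot\gamma$. An open set of states converges to
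$\gamma=\pi$.

\subsubsection{With the printed signs}
Let $E(q,y)=q-y$, $F(v)=-v$ and $r=\sin t$. Equation (13) of \cite{NB} gives
$\ddot e=-\sin e-\dot e+2\sin t$. No solution has $(e,\dot e)\to0$, as
integration over $[2k\pi,(2k+1)\pi]$ shows.

\subsection{Failure of AGAT on the torus without (F2)}
Even strict dissipation does not suffice by itself. Take the flat torus
$\mathbb C/(2\pi\mathbb Z)^2$ and $E(q,y)=q-y$. Let $\psi$ be an even navigation
function with $q_0=0$ that equals $\mathrm{const}-\frac12|z|^2$ in a flat complex
coordinate $z$ centered at its maximum. For states $(z,v)$ near $(0,0)$, define
$A,B,s,\rho,\varphi$ by
\[
 z=A+B,\quad v=i\big(2A+\tfrac12B\big),\quad s=|A|^2,\quad \rho=B/A,\quad
 \varphi=s(2B-A).
\]
Fix a small $s_0>0$. Let $\chi$ be a product of smooth cutoffs in $|\rho|$ and
$s$, with values in $[0,1]$. We take $\chi=1$ when $|\rho|\le\frac13$ and
$0<s\le s_0$, and $\chi=0$ when $|\rho|\ge\frac25$, $s\ge2s_0$ or $A=0$. Extend
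$\chi$ by zero, and put
\[
 F=\tfrac{5i}{2}v+\tfrac{3i}{2}\chi\varphi-(1-\chi)|v|^2v .
\]
Near $(0,0)$ the last two terms are homogeneous of degree three and smooth away
from $(0,0)$, so $F$ is $C^2$. It satisfies (F1), because
\[
 \ip{F}{v}=\tfrac34\chi s^2\big(2|\rho|^2+7\re\rho-4\big)-(1-\chi)|v|^4<0
 \qquad(v\ne0).
\]
Where $\chi=1$, the error dynamics $\ddot z=z+F$ become
$\dot A=2iA+\varphi$ and $\dot B=\frac i2B-\varphi$. With
$\zeta=\rho+\frac{2i}{3}s$, it follows that
\[
 \dot s=2s^2\re(2\rho-1),\qquad
 \dot\zeta=-\tfrac{3i}{2}\zeta-s(\zeta+2\zeta^2)+O(s^2).
\]
On $|\zeta|=\frac14$ we have $\re(\bar\zeta\dot\zeta)\le-s/32+O(s^2)$. Hence,
for small $s_0$, the open set $\{|\zeta|<\frac14,\ 0<s<s_0\}$ is forward
invariant. In it $|\rho|<\frac13$ and
$-\frac{10}{3}s^2\le\dot s\le-\frac23s^2$. All these error states converge to
the maximum of $\psi$, so AGAT fails.

\end{document}
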